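\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Two-Sided Random Shift Characterization of the Exponential Distribution among Analytic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chakraborty and Yanev characterized the exponential distribution by an equation between two order statistics, each shifted by a scaled independent copy of the parent variable. A short proof of their theorem is given. As in the original proof, the parent density is analytic on $[0,\infty)$ and positive at the origin. Only the first Maclaurin coefficient at which this density could differ from an exponential one is examined, so neither induction nor combinatorial identities are needed.
\end{abstract}

\end{frontmatter}

\section{Introduction and main result}

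Let $X_1,X_2,\ldots$ be independent copies of a positive random variable $X$, and write $X_{j:n}$ for the $j$th smallest of $X_1,\ldots,X_n$. Fix integers $k$ and $n$ with $1\le k\le n-1$. If $X$ is exponential and the shift $\xi$ is a copy of $X$ independent of the sample, then the Sukhatme--R\'enyi representation \cite{R53} gives the one-sided random shift equations
\begin{equation}\label{one}
X_{n-k:n-1}+\frac1n\,\xi\eqd X_{n-k+1:n},
\qquad
X_{n-k:n}+\frac1k\,\xi\eqd X_{n-k+1:n}.
\end{equation}
Equating their left-hand sides produces a two-sided equation. Converse results in which the shifts are assumed to be exponential can be found in \cite{WA04} and \cite{CLS12} for the one-sided equations, and in \cite{WA04} for the two-sided one.

One may instead assume only that the shifts have the same unknown distribution as $X$. Arnold and Villase\~nor \cite{AV13} treated this problem for samples of size two by computing the Maclaurin series of the parent density. Their method was carried over to consecutive maxima in \cite{CY13} and \cite{YC16}, to each of the equations (\ref{one}) in \cite{MO16}, and recently to certain one-sided equations with several shifts in \cite{ADMO26}. The two-sided case is the following theorem of Chakraborty and Yanev \cite{CY17}.

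\vspace{0.3cm}{\bf Theorem}\ Fix integers $1\le k\le n-1$. Suppose that $X$ has cdf $F$ with $F(0)=0$, and a pdf $f$ which is analytic on $[0,\infty)$ with $f(0)>0$. Then
\begin{equation}\label{main}
X_{n-k:n-1}+\frac1n\,X_n\eqd X_{n-k:n}+\frac1k\,X_{n+1}
\end{equation}
holds if and only if $F(x)=1-e^{-\lambda x}$, $x\ge0$, for some $\lambda>0$.

\vspace{0.3cm}
The regularity assumption is that of \cite{CY17}. It is worded there as ``analytic for $x>0$'', but it includes the origin: Lemma~1 of that paper uses it to represent $f$ by its Maclaurin series. The same convention is spelled out in \cite{MO16} and \cite{ADMO26}; see also the Remark in Section~3.

The proof in \cite{CY17} finds all derivatives of $f$ at zero by induction. This requires a formula for the derivatives of $F^jf$, itself proved by a double induction, and several identities for alternating binomial sums. The proofs of the related results in \cite{MO16} and \cite{ADMO26} follow the same plan, using Stirling numbers. We avoid these computations by subtracting the equation satisfied by an exponential density from the one satisfied by $f$, and keeping only the term of lowest order. This is the familiar way to prove uniqueness of a power series solution. The idea of working at the origin comes from \cite{AV13}, and both the integral equation (\ref{int}) and the factor $n^m-k^m$ below already appear in \cite{CY17}.

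Section~2 rewrites (\ref{main}) as an integral equation and checks it for the exponential density. Section~3 contains the comparison.

\section{Preliminaries}

Put $t:=n-k-1\ge0$. For a pdf $f$ on $[0,\infty)$ with cdf $F$, and for $u,v\ge0$, define
\begin{align*}
w_f(u)&:=F^t(u)(1-F(u))^{k-1}f(u),\\
D_f(u,v)&:=f(nv)-f(kv)+F(u)f(kv).
\end{align*}
Both lemmas of this section are known. The first is the opening step of the proof in \cite{CY17}, and the second expresses (\ref{one}). We prove them directly.

\vspace{0.3cm}{\bf Lemma 1}\ If $f$ is a continuous pdf on $[0,\infty)$, then (\ref{main}) is equivalent to
\begin{equation}\label{int}
\int_0^x w_f(u)D_f(u,x-u)\,du=0\qquad\mbox{for all } x>0.
\end{equation}

{\bf Proof.}\ Let $C:=n!/(t!\,(k-1)!)$. The two independent summands on the left of (\ref{main}) have densities $(C/n)w_f(u)$ and $nf(nv)$. Those on the right have densities $(C/k)(1-F(u))w_f(u)$ and $kf(kv)$. Hence the densities of the two sums differ by $C$ times the integral in (\ref{int}), which is a continuous function of $x$. \hfill$\Box$

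\vspace{0.3cm}{\bf Lemma 2}\ The pdf $g(x):=e^{-x}$, with cdf $G(x):=1-e^{-x}$, satisfies (\ref{int}).

\vspace{0.2cm}{\bf Proof.}\ Here $w_g(u)=(1-e^{-u})^te^{-ku}$ and $D_g(u,v)=e^{-nv}-e^{-u-kv}$. Since $n-k=t+1$, the integral equals
\begin{multline*}
e^{-nx}\int_0^x(e^u-1)^te^u\,du-e^{-kx}\int_0^x(1-e^{-u})^te^{-u}\,du\\
=\frac{e^{-nx}(e^x-1)^{t+1}-e^{-kx}(1-e^{-x})^{t+1}}{t+1}=0.\qquad\Box
\end{multline*}

\section{Proof of the Theorem}

Equation (\ref{main}) is preserved when $X$ is multiplied by a positive constant. By Lemmas 1 and 2, it therefore holds for every exponential distribution.

Conversely, assume (\ref{main}). Replacing $X$ by $f(0)X$, we may take $f(0)=1=g(0)$, and we must show that $f=g$. Suppose not. By the identity theorem, the analytic function $f-g$ has a first non-zero Maclaurin coefficient. Thus, for some $c\ne0$ and some integer $m\ge1$,
\begin{equation}\label{first}
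f(y)-g(y)=cy^m+O(y^{m+1}),\qquad F(y)-G(y)=O(y^{m+1})
\end{equation}
as $y\downarrow0$. Let $0<u<x$ and $v:=x-u$. The estimates below hold as $x\downarrow0$, uniformly in $u$.

Since $G(u)\sim u$, it follows from (\ref{first}) that each of the ratios $F/G$, $(1-F)/(1-G)$ and $f/g$, evaluated at $u$, is $1+O(x^m)$. Hence $w_f=w_g\,(1+O(x^m))$. Also $D_f=O(x)$, because $D_f$ is smooth and $D_f(0,0)=0$. Therefore
\begin{equation}\label{w}
w_fD_f=w_g\left[D_f+O(x^{m+1})\right].
\end{equation}
Next, (\ref{first}) and $G(u)=O(x)$ give $F(u)f(kv)-G(u)g(kv)=O(x^{m+1})$, and so
\begin{equation}\label{D}
\begin{split}
D_f-D_g&=(f-g)(nv)-(f-g)(kv)+O(x^{m+1})\\
&=c(n^m-k^m)v^m+O(x^{m+1}).
\end{split}
\end{equation}
Combining (\ref{w}) and (\ref{D}) with $w_g(u)=u^t(1+O(x))$, we obtain
\[
w_fD_f-w_gD_g=c(n^m-k^m)\,u^t(x-u)^m+O(x^{t+m+1}).
\]
Integrate over $0<u<x$. By Lemmas 1 and 2 the left-hand side integrates to zero, so the substitution $u=xs$ yields
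\[
0=c(n^m-k^m)\,x^{t+m+1}\int_0^1s^t(1-s)^m\,ds+O(x^{t+m+2}).
\]
Dividing by $x^{t+m+1}$ and letting $x\downarrow0$, we find $c(n^m-k^m)=0$. This is impossible, since $c\ne0$, $m\ge1$ and $n>k$. Hence $f=g$. In the original scale, $X$ is exponential with $\lambda=f(0)$. \hfill$\Box$

\vspace{0.3cm}{\bf Remark}\ Some regularity of $f$ at the origin is necessary, as the classical log-periodic solutions of $X_{1:2}\eqd X/2$ show. Take $F=1-e^{-R}$, where $R(x)=x\left(1+\frac1{20}\sin(2\pi\log_2x)\right)$ for $x>0$. The function $R$ is increasing and $R(2x)=2R(x)$. Hence $X_{1:2}\eqd X/2$, which gives (\ref{main}) for $n=2$ and $k=1$. The density is analytic on $(0,\infty)$ but has no limit at zero. Densities that are continuous but not analytic at zero are covered neither by the proof in \cite{CY17} nor by the one above.

\end{document}
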